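# A Tail-Adaptive Model-Based Method for Minimizing CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a self-tuning version of SPL₊, the stochastic prox-linear method of Meng and Gower (2023) for minimizing the Conditional Value-at-Risk (CVaR) at level $\beta$. Their convergence rate is $1/((1-\beta)\sqrt T)$, and the worst-case rate is known to be $1/\sqrt{(1-\beta)T}$ up to logarithms. Our method converges at the rate $\inf_{p\ge1-\beta}\{\omega(p)+1/\sqrt{pT}\}$, where $\omega(p)$ is the gap between the CVaR and the mean of the worst $p$-fraction of the losses. This is never worse than the worst-case rate, has no logarithmic factor, and can remain polynomial in $1/T$ as $\beta\to1$. The method knows neither $\omega$ nor the Lipschitz constant. We prove a matching lower bound for every profile $\omega$ when the initial threshold error is at most the Lipschitz constant times the radius. We also show that the stochastic subgradient method with the usual schedules cannot attain this rate, however they are scaled.

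## 1 Introduction

A risk-averse learner judges a model $\theta\in\mathbb R^d$ by the mean of its worst losses. For a confidence level $\beta\in[0,1)$ and tail mass $\tau=1-\beta$, this leads to the problem

$$
\min_{\theta\in\mathbb R^d}R(\theta),\qquad R(\theta)=\inf_{\alpha\in\mathbb R}F_\beta(\theta,\alpha),\qquad F_\beta(\theta,\alpha)=\alpha+\frac1\tau\mathbb E_z(\ell(\theta;z)-\alpha)_+ . \tag{1}
$$

Suppose the losses are convex and $G$-Lipschitz, and the initial $\theta$ and $\alpha$ are within $D$ and $A$ of a solution. The main theorem of Meng and Gower (2023) bounds the error of tuned SPL₊ after $T$ steps by $O((GD+A)/(\tau\sqrt T))$. For equal step sizes, their bound for the stochastic subgradient method (SGM) is almost the same as that for SPL₊.

A bound that depends on the tail only through $\tau$ is uninformative once $\tau<1/T$. Yet a small $\tau$ need not make the problem hard. If the worst tenth of the losses are nearly as large as the worst millionth, then one sample in ten is useful. In this work we prove the rate

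$$
\inf_{p\in[\tau,1]}\Big\{\omega(p)+\frac{GD+A}{\sqrt{pT}}\Big\}, \tag{2}
$$

where $\omega(p)$ measures how far the mean of the worst $p$-fraction falls below $R$.

If $\omega$ were known, one could replace $\tau$ by the best $p$ and tune for it. However, $\omega$ depends on rare losses at models that have not yet been visited. Our main result is that not knowing it costs only a constant factor (Theorem 1). We then show that (2) is optimal for every $\omega$ when $A\lesssim GD$ (Theorem 2). We also sharpen the guarantee of the original SPL₊ for every pair of constant step sizes (Theorem 3), and show that SGM can need $1/\tau$ times as many iterations (Proposition 1).

### 1.1 Background

Formulation (1) is due to Rockafellar and Uryasev (2000). Soma and Yoshida (2020) apply SGM to it, and Meng and Gower (2023) analyze SPL₊ through the model-based framework of Davis and Drusvyatskiy (2019). Schaipp et al. (2026) study how model-based methods respond to large step sizes. Another approach to small $\tau$ is to change the sampling distribution (Curi et al., 2020; Asness et al., 2026), whereas we use i.i.d. samples only.

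The closest guarantees are those of Levy et al. (2020). For bounded Lipschitz losses, their multilevel Monte Carlo method uses $\tilde O(\tau^{-1}\epsilon^{-2})$ gradients in expectation, and they prove a worst-case lower bound of order $\tau^{-1}\epsilon^{-2}$. The same effective sample size $\tau T$ governs the statistical rates of Mansouri (2026). When the quantile function of the loss is Lipschitz, Levy et al. also obtain $O(\epsilon^{-3})$ independently of $\tau$, using a batch size chosen from that Lipschitz constant. Both rates are special cases of (2), which one run of our method attains without this information.

We borrow several tools. Setting an inverse step size to a sum of observed gaps comes from AdaHedge (de Rooij et al., 2014) and, for proximal steps, AdaImplicit (Campolongo and Orabona, 2020). We estimate our gap with a randomly truncated series (McLeish, 2011; Rhee and Glynn, 2015), a device related to the one Levy et al. use for gradients. The lower bounds use the string-guessing argument of Braun et al. (2017) and coordinate counting in the style of Nemirovski and Yudin (1983).

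## 2 Problem setup

For an integrable random variable $X$ and $p\in(0,1]$, the mean of its upper $p$-fraction is

$$
C_p(X)=\inf_{c\in\mathbb R}\Big\{c+\frac1p\mathbb E(X-c)_+\Big\}.
$$

We take the losses to be integrable and write $R_p(\theta)=C_p(\ell(\theta;z))$, so that $R=R_\tau$. Let $x^*=(\theta^*,\alpha^*)$ be a minimizer of $F_\beta$, with value $R^*$. We measure the error of a model by its excess CVaR, $R(\theta)-R^*$.

We are given $x_0=(\theta_0,\alpha_0)$ and $D,A>0$ such that

$$
x^*\in\mathcal X:=\Theta\times[\alpha_0-A,\alpha_0+A],\qquad \Theta=\{\theta:\|\theta-\theta_0\|\le D\}.
$$

The *tail profile* of the problem is

$$
\omega(p)=\sup_{\theta\in\Theta}\{R(\theta)-R_p(\theta)\},\qquad p\in[\tau,1].
$$

It is nondecreasing, and $\omega(\tau)=0$.

An *oracle call* at $\theta$ draws a fresh sample $z$ and returns $\ell(\theta;z)$ together with a measurably selected subgradient $v(\theta;z)$. We write $\bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t$ for the averaged iterate.

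## 3 The stochastic subgradient method

With a separate step size for each variable, SGM on $F_\beta$ is

$$
\theta_{t+1}=\theta_t-\lambda_{\theta,t}q_t\,v(\theta_t;z_t),\qquad \alpha_{t+1}=\alpha_t+\lambda_{\alpha,t}(q_t-1), \tag{3}
$$

where $q_t=\tau^{-1}\mathbf 1\{\ell(\theta_t;z_t)>\alpha_t\}$. The threshold $\alpha_t$ is in balance when $q_t$ averages to one. So SGM moves $\theta$ in only a $\tau$-fraction of its iterations, even when every sample is informative.

**Proposition 1 (SGM does not adapt).** *Fix $\beta$, $T$, $\lambda>0$ and any step sizes $\lambda_{\theta,t}\ge0$. Let $\lambda_{\alpha,t}$ be the schedule $\lambda$ or the schedule $\lambda/\sqrt{t+1}$. There is a deterministic convex $1$-Lipschitz loss, with $x_0=0$ and $D=A=1$, such that every convex combination $\theta$ of the SGM iterates $\theta_0,\dots,\theta_T$ satisfies*

$$
R(\theta)-R^*\ge\frac1{3\sqrt{1+\tau T}}.
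$$

The proof is in Appendix C. Deterministic losses have $\omega\equiv0$, so (2) is $O(1/\sqrt T)$ on these problems.

## 4 A tail-adaptive SPL method

### 4.1 The prox-linear step

Fix $x=(\theta,\alpha)$, a sample $z$ and step sizes $\lambda_\theta,\lambda_\alpha>0$. Put $v=v(\theta;z)$ and

$$
a=\alpha-\lambda_\alpha,\qquad r=\ell(\theta;z)-a,\qquad w=\lambda_\theta\|v\|^2+\lambda_\alpha .
$$

The SPL₊ update of Meng and Gower (2023) is

$$
x^+=(\theta-\lambda_\theta qv,\ a+\lambda_\alpha q),\qquad q=\min\{1/\tau,\ r_+/w\}. \tag{4}
$$

It has the form (3), but $q$ now ranges over all of $[0,1/\tau]$. We keep track of this freedom by writing the usual proximal inequality in dual form. Let $f^*(z)=\alpha^*+(\ell(\theta^*;z)-\alpha^*)_+/\tau$, so that $\mathbb E f^*(z)=R^*$.

**Lemma 1 (One step of SPL₊).** *Let $V(x)=\frac{\|\theta-\theta^*\|^2}{2\lambda_\theta}+\frac{(\alpha-\alpha^*)^2}{2\lambda_\alpha}$. If $\ell(\cdot;z)$ is convex, then*

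$$
a+\frac{\lambda_\alpha}2+H\le f^*(z)+V(x)-V(x^+),\qquad H:=\max_{0\le u\le1/\tau}\Big\{ur-\frac{u^2w}2\Big\}.
$$

Since we may take $u=1/p$ for any $p\ge\tau$, the same step controls $R_p$ for all such $p$. It remains to find step sizes suited to the best $p$.

### 4.2 Measuring the tail

We use a single inverse step size $b_t$ and set $\lambda_{\theta,t}=D^2/b_t$ and $\lambda_{\alpha,t}=A^2/b_t$. For a sample $z$, define

$$
a_t=\alpha_t-\frac{A^2}{b_t},\qquad r_t(z)=\ell(\theta_t;z)-a_t,\qquad W_t(z)=D^2\|v(\theta_t;z)\|^2+A^2,
$$

$$
e_t(z)=\min\Big\{r_t(z)_+,\ \frac{W_t(z)}{\tau b_t},\ 10\sqrt{W_t(z)}\Big\}. \tag{5}
$$

Apart from the last cap, $e_t(z)$ is the amount $qw$ by which a step on $z$ would lower its linearized residual. The cost of taking large steps is governed by $C_\tau(e_t)$, so we would like to add this quantity to $b_t$.

A direct estimate would need about $1/\tau$ samples per iteration. But $e_t$ is nonnegative, so $C_{1/n}(e_t)$ is within a factor of two of the expected maximum of $n$ copies of $e_t$. A running maximum has nonnegative increments. Truncating it at a random index and reweighting gives a nonnegative unbiased estimate at constant expected cost. We call this a *probe*.

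> **Algorithm 1: AdaSPL₊**
>
> **Input:** $x_0,D,A,T$. Set $b_0=A$, $\bar N=\min\{T,\lfloor1/\tau\rfloor\}$, and $\pi_j=j^{-3/4}\bar N^{-1/4}$ for $1\le j\le\bar N$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. *Step.* Draw $z_t$ and apply (4) at $x_t$ with step sizes $D^2/b_t$ and $A^2/b_t$. Project the result onto $\mathcal X$ to obtain $x_{t+1}$.
> 2. *Probe.* Independently draw $N_t\in\{0,\dots,\bar N\}$ with $\mathbb P(N_t\ge j)=\pi_j$, and fresh samples $z_{t,1},\dots,z_{t,N_t}$. With $m_0=0$ and $m_j=\max_{i\le j}e_t(z_{t,i})$, set
> $$\delta_t=\sum_{j=1}^{N_t}\frac{m_j-m_{j-1}}{\pi_j}.$$
> 3. *Update.* Set $b_{t+1}=b_t+\delta_t/8$.
>
> **Return** $\bar\theta_T$.

Since $\mathbb EN_t=\sum_j\pi_j\le4$, the method makes at most $5T$ oracle calls in expectation. It needs $O(d)$ memory and $O(d)$ arithmetic per call. Multiplying the losses, $\alpha_0$ and $A$ by a positive constant leaves the iterates $\theta_t$ unchanged.

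## 5 Convergence theory

We work under the assumption of Meng and Gower (2023).

**Assumption 1.** For almost every $z$, the loss $\ell(\cdot;z)$ is convex and $M(z)$-Lipschitz, where $\mathbb EM^2<\infty$.

Define the tail moments $G_k(p)=C_p(M^k)^{1/k}$, taken to be $+\infty$ if $\mathbb EM^k=\infty$. If $M\le G$, then $G_k(p)\le G$. In general $G_2(p)^2\le\mathbb EM^2/p$.

**Theorem 1 (Convergence rate of AdaSPL₊).** *Under Assumption 1, for every $\beta\in[0,1)$ and $T\ge1$, Algorithm 1 satisfies both*

$$
\mathbb ER(\bar\theta_T)-R^*\le\inf_{p\in[\tau,1]}\Big\{3\,\omega(p)+100\,\frac{DG_3(p)+A}{\sqrt{pT}}\Big\} \tag{6}
$$

*and*

$$
\mathbb ER(\bar\theta_T)-R^*\le100\,\frac{DG_2(\tau)+A}{\sqrt{\tau T}}. \tag{7}
$$

The proof is in Appendix B. It bounds the error by $\omega(p)$ and the average of $C_p(e_t)$, and then splits the run at the time $b_t$ reaches the scale suited to $p$. After that time, a negative term from Lemma 1 absorbs $C_p(e_t)$ up to the desired error. Before it, the $C_p(e_t)$ cannot have a large sum, because the probes would have increased $b_t$.

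The next result shows that the trade-off in (6) is the right one for every profile.

**Theorem 2 (Lower bound for every profile).** *Let $G,D>0$ and $T\ge1$, and let $\bar\omega:[\tau,1]\to[0,\infty]$ satisfy $\bar\omega(\tau)=0$. Put*

$$
\epsilon=\min\Big\{GD,\ \inf_{p\in[\tau,1]}\Big[\bar\omega(p)+\frac{GD}{\sqrt{pT}}\Big]\Big\}.
$$

*Consider any randomized algorithm that makes at most $T$ oracle calls in expectation and returns $\hat\theta$. There is a problem in dimension $\lceil16G^2D^2/\epsilon^2\rceil$, with $M\equiv G$, $\|\theta^*-\theta_0\|\le D$, $\alpha^*=\alpha_0$ and $\omega\le\bar\omega$, on which $\mathbb ER(\hat\theta)-R^*\ge\epsilon/9$.*

For $G$-Lipschitz losses, every point of $\Theta$ has error at most $2GD$. So when $A\le GD$, Algorithm 1 attains the dimension-free minimax rate for all $\bar\omega$ at once, up to an absolute constant. The competing algorithm in Theorem 2 may know $G$ and $\bar\omega$.

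Lemma 1 also improves the analysis of the original method, which uses no probes or projections.

**Theorem 3 (SPL₊ with constant step sizes).** *Under Assumption 1, for all $\lambda_\theta,\lambda_\alpha>0$ and all $p\in[\tau,1]$, the iterates of (4) satisfy*

$$
\mathbb ER_p(\bar\theta_T)-R^*\le\frac{\|\theta_0-\theta^*\|^2}{2\lambda_\theta T}+\frac{(\alpha_0-\alpha^*)^2}{2\lambda_\alpha T}+\frac{\lambda_\theta G_2(p)^2+(1-p)\lambda_\alpha}{2p}. \tag{8}
$$

In this normalization, the bound of Meng and Gower has the same first two terms, and its last term is $(\lambda_\theta\mathbb EM^2+\lambda_\alpha)/\tau^2$. At $p=\tau$ our last term is always at most half of theirs. For constant $M$ it is at most $\tau/2$ times theirs. They state their bound for $F_\beta$, and our proof gives that form as well, after a deterministic shift of the averaged threshold.

On the problems of Proposition 1, taking $p=1$ and $\lambda_\theta=\lambda_\alpha=1/\sqrt T$ in (8) gives an error of at most $3/(2\sqrt T)$. For small $\epsilon$, SPL₊ therefore needs $O(\epsilon^{-2})$ iterations on this class, while SGM needs $\Omega(\tau^{-1}\epsilon^{-2})$.

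Finally, we can dispense with the probes and the third moment at the price of a logarithm. The rule below is a capped analogue of WNGrad (Wu et al., 2018).

**Theorem 4 (One sample per iteration).** *In Algorithm 1, omit the probe and set*

$$
b_{t+1}=b_t\Big(1+\frac{e_t(z_t)^2}{16W_t(z_t)}\Big).
$$

*Let $\Lambda=\ln(2+T+T|R^*-\alpha_0|/A)$. Under Assumption 1, for all $p\in[\tau,1]$,*

$$
\mathbb ER_p(\bar\theta_T)-R^*\le12\,(DG_2(p)+A)\sqrt{\frac{\Lambda}{pT}}.
$$

*Adding $\omega(p)$ to the right-hand side bounds $\mathbb ER(\bar\theta_T)-R^*$.*

The proofs of Theorems 1 and 4 use $\|v(\theta;z)\|\le M(z)$ only for $\theta\in\Theta$. They therefore also cover the squared loss when the data have enough moments.

## 6 Examples

Let $M\le G$ and $\Gamma=GD+A$. Algorithm 1 is the same in each case below.

**Arbitrary tails.** By (7), the error is $O(\Gamma/\sqrt{\tau T})$. This is the rate of Levy et al. (2020) without logarithmic factors or bounded losses.

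**Scenarios of unknown frequency.** Suppose $z$ takes finitely many values, each with probability at least $p_0\ge\tau$. Then $R$ is the max loss and $\omega(p_0)=0$. The error is $O(\Gamma/\sqrt{p_0T})$, so an overly cautious choice of $\beta$ does not slow the rate.

**Polynomial profiles.** Suppose $\omega(p)\le\kappa p^\gamma$. This holds with $\gamma=1$ if the loss has a $\kappa$-Lipschitz quantile function. It holds with $\gamma=1/m$ if $z\in[0,1]^m$ has a density bounded away from zero and the loss is Lipschitz in $z$, uniformly over $\Theta$. Optimizing (6) gives an error of order

$$
\frac{\Gamma}{\sqrt T}+\min\Big\{\frac{\Gamma}{\sqrt{\tau T}},\ \kappa^{\frac1{2\gamma+1}}\Big(\frac{\Gamma^2}T\Big)^{\frac\gamma{2\gamma+1}}\Big\}.
$$

For $GD=A=\kappa=1$ and small $\epsilon$, the complexity is of order $\epsilon^{-2}\min\{\tau^{-1},\epsilon^{-1/\gamma}\}$, with constants depending on $\gamma$. By Theorem 2 this is optimal over all problems obeying the profile bound.

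## 7 Conclusion and future work

The shape of the upper tail determines how hard it is to minimize CVaR, and a prox-linear method can adapt to that shape at constant cost. Our results are theoretical, and we have not optimized the constants.

Algorithm 1 still needs the radii $D$ and $A$, and our lower bound does not match the term in $A$ when $A\gg GD$. We do not know whether (6) holds with second moments, where Theorem 4 loses $\sqrt\Lambda$. Theorem 2 also assumes a fresh sample at each call, so methods that revisit stored samples may be faster.

## Appendix A. Tail means and one-step bounds

We use the following standard facts (Acerbi and Tasche, 2002). The functional $C_p$ is monotone, subadditive and positively homogeneous, and $C_p(X+c)=C_p(X)+c$. In particular, $R_p$ is convex for convex losses. If $Q_X$ is the quantile function of $X$, then

$$
C_p(X)=\frac1p\int_{1-p}^1Q_X(u)\,du, \tag{9}
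$$

which is nonincreasing in $p$. For $X\ge0$, it follows that $pC_p(X)$ is nondecreasing in $p$, that $C_p(X)\le\mathbb EX/p$, and that

$$
C_p(X)=\int_0^\infty\min\{1,\mathbb P(X>y)/p\}\,dy. \tag{10}
$$

Jensen's and Minkowski's inequalities applied to (9) show that $G_k(p)$ is nondecreasing in $k\ge1$ and that

$$
C_p\big((DM+A)^k\big)\le(DG_k(p)+A)^k. \tag{11}
$$

**Lemma 2 (Tail means).** *Let $p\in[\tau,1]$.*

*(a) For every $a\in\mathbb R$, $\ C_\tau((X-a)_+)-C_p((X-a)_+)\le C_\tau(X)-C_p(X)$.*

*(b) If $n=\lfloor1/p\rfloor$ and $X_1,\dots,X_n$ are independent copies of $X\ge0$, then $\frac12C_p(X)\le\mathbb E\max_iX_i\le C_p(X)$.*

*Proof.* (a) By (9), $C_p(X)=C_p((X-a)_+)+C_p(\min\{X,a\})$, and the last term is nonincreasing in $p$.

(b) We have $\mathbb E\max_iX_i=\int_0^\infty\varphi(\mathbb P(X>y))\,dy$, where $\varphi(s)=1-(1-s)^n\le\min\{1,s/p\}$. On $[0,1]$, the function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. Since $p>1/(n+1)$, we have $\varphi(p)\ge1-(1+1/n)^{-n}\ge\frac12$. Hence $\varphi(s)\ge\frac12\min\{1,s/p\}$, and both bounds follow from (10). ∎

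**Proof of Lemma 1.** Expanding the squares gives

$$
V(x^+)-V(x)=-q\langle v,\theta-\theta^*\rangle+\frac{\lambda_\theta q^2\|v\|^2}2+(q-1)(\alpha-\alpha^*)+\frac{\lambda_\alpha(q-1)^2}2 .
$$

By convexity, $\langle v,\theta-\theta^*\rangle\ge\ell(\theta;z)-\ell(\theta^*;z)$. Substituting this and $\alpha=a+\lambda_\alpha$ yields

$$
V(x^+)-V(x)\le-\Big(qr-\frac{q^2w}2\Big)-a-\frac{\lambda_\alpha}2+\alpha^*+q\big(\ell(\theta^*;z)-\alpha^*\big).
$$

The value of $q$ in (4) attains the maximum defining $H$. Since $0\le q\le1/\tau$, the last two terms sum to at most $f^*(z)$. ∎

For the projected method, define

$$
s_t(z)=r_t(z)_+-e_t(z)\ge0,\qquad \Delta_t=\frac{\|\theta_t-\theta^*\|^2}{D^2}+\frac{(\alpha_t-\alpha^*)^2}{A^2}\in[0,8].
$$

**Lemma 3 (One projected step).** *If $b_t\ge A$, then Step 1 of Algorithm 1 satisfies*

$$
a_t+\frac{s_t(z_t)}\tau+\frac{b_te_t(z_t)^2}{2W_t(z_t)}\le f^*(z_t)+\frac{b_t}2(\Delta_t-\Delta_{t+1}).
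$$

*Proof.* We drop the index $t$. For these step sizes, $w=W/b$ and $V=b\Delta/2$.

Suppose first that $e=\min\{r_+,w/\tau\}$. For $r\le0$, $0<r\le w/\tau$ and $r>w/\tau$, the value of $H$ is $0$, $r^2/(2w)$ and $r/\tau-w/(2\tau^2)$, respectively. In each case $H=s/\tau+e^2/(2w)$. The projection acts separately on $\theta$ and $\alpha$, so it does not increase $V$. The claim follows from Lemma 1.

Otherwise $e=10\sqrt W<\min\{r,W/(\tau b)\}$, and hence $\sqrt W/\tau>10b$. Since $b\ge A$, we have $|\alpha^*-a|\le3A$. By convexity and Cauchy–Schwarz,

$$
\ell(\theta^*;z)-\alpha^*\ge r-2D\|v\|-3A\ge r-4\sqrt W=s+6\sqrt W.
$$

Also $\alpha^*\ge\alpha-2A\ge a-2b$. Therefore $f^*(z)\ge a+s/\tau+58b$. This suffices, because $be^2/(2W)=50b$ and $\frac b2(\Delta_t-\Delta_{t+1})\ge-4b$. ∎

## Appendix B. Proofs of the upper bounds

Throughout, $\mathbb E_z$ and $C_p$ act on a fresh sample, with the history before iteration $t$ held fixed. Sums over $t$ run from $0$ to $T-1$.

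### B.1 A common inequality

Under the rules of both Theorem 1 and Theorem 4, $b_t$ is nondecreasing, at least $A$, and determined before iteration $t$. Define

$$
\mathcal S=\mathbb E\sum_t\mathbb E_zs_t,\qquad \mathcal Q=\mathbb E\sum_t\mathbb E_z\frac{b_te_t^2}{W_t},\qquad \mathcal C_p=\mathbb E\sum_tC_p(e_t).
$$

These quantities and $\mathbb Eb_T$ are finite, since $\mathcal X$ is bounded and $e_t\le10\sqrt{W_t}\le10(DM+A)$.

Summation by parts and $\Delta_t\le8$ give $\sum_t\frac{b_t}2(\Delta_t-\Delta_{t+1})\le4b_T$. Lemma 3 then implies

$$
\mathbb E\sum_t(a_t-R^*)+\frac{\mathcal S}\tau+\frac{\mathcal Q}2\le4\,\mathbb Eb_T. \tag{12}
$$

Since $\ell(\theta_t;z)\le a_t+e_t(z)+s_t(z)$, we have $R_p(\theta_t)\le a_t+C_p(e_t)+\mathbb E_zs_t/p$. So for every $p\in[\tau,1]$,

$$
\mathbb E\sum_t\big(R_p(\theta_t)-R^*\big)+\Big(\frac1\tau-\frac1p\Big)\mathcal S+\frac{\mathcal Q}2\le4\,\mathbb Eb_T+\mathcal C_p. \tag{13}
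$$

### B.2 Proof of Theorem 1

For (6), fix $p\in[\tau,1]$ and let $k=3$. For (7), let $p=\tau$ and $k=2$. Put

$$
\Gamma=DG_k(p)+A,\qquad U=\Gamma\sqrt{T/p},\qquad \mathcal E=\mathbb E\sum_t\big(R(\theta_t)-R^*\big)\ge0.
$$

We may assume $\Gamma<\infty$. If $p<1/T$, the claim follows from

$$
R(\bar\theta_T)\le\omega(p)+R_p(\theta^*)+2DC_p(M)\le\omega(p)+R^*+2\Gamma.
$$

So let $p\ge1/T$. By convexity of $R$, it suffices to prove $\mathcal E\le3T\omega(p)+100U$.

For the analysis, let all $\bar N$ probe samples be drawn at each iteration, independently of $N_t$. For $n\le\bar N$, define

$$
\delta_t^{(n)}=\sum_{j=1}^n\frac{\mathbf 1\{N_t\ge j\}}{\pi_j}(m_j-m_{j-1}).
$$

Then $0\le\delta_t^{(n)}\le\delta_t^{(\bar N)}=\delta_t$. Given the past, the mean of $\delta_t^{(n)}$ is the expected maximum of $n$ independent copies of $e_t$.

**Step 1: reduction to $\mathcal C_p$.** Let $B=4\mathbb Eb_T+\mathcal C_p+T\omega(p)$. By (13) and the definition of $\omega$,

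$$
\mathcal E+\Big(\frac1\tau-\frac1p\Big)\mathcal S+\frac{\mathcal Q}2\le B, \tag{14}
$$

and all three terms on the left are nonnegative. We claim that

$$
\mathcal C_\tau\le\mathcal C_p+T\omega(p)+B. \tag{15}
$$

If $p\le2\tau$, then $\mathcal C_\tau\le2\mathcal C_p\le\mathcal C_p+B$. If $p>2\tau$, Lemma 2(a) gives

$$
C_\tau(e_t)\le C_\tau((r_t)_+)\le C_p((r_t)_+)+\omega(p)\le C_p(e_t)+\frac{\mathbb E_zs_t}p+\omega(p).
$$

In this case $\mathcal S/p\le(1/\tau-1/p)\mathcal S\le B$ by (14), which proves (15).

Since $\bar N\le\lfloor1/\tau\rfloor$, Lemma 2(b) bounds the conditional mean of $\delta_t$ by $C_\tau(e_t)$. Thus $4\mathbb Eb_T\le4A+\mathcal C_\tau/2$. With (15), this gives $B\le4A+\frac32(\mathcal C_p+T\omega(p))+B/2$. Solving for $B$ and using (14),

$$
\mathcal E+\frac{\mathcal Q}2\le8A+3T\omega(p)+3\,\mathcal C_p. \tag{16}
$$

**Step 2: iterations with $b_t>U/3$.** By the AM–GM inequality,

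$$
e_t\le\frac{p\,b_te_t^2}{6W_t}+\frac{3W_t}{2p\,b_t}.
$$

Apply $C_p$ to both sides. We use $C_p(X)\le\mathbb EX/p$ for the first term, and $C_p(W_t)\le\Gamma^2$, which follows from (11), for the second. This gives

$$
C_p(e_t)\le\frac16\mathbb E_z\frac{b_te_t^2}{W_t}+\frac{3\Gamma^2}{2p\,b_t}.
$$

The iterations with $b_t>U/3$ therefore contribute at most $\mathcal Q/6+9U/2$ to $\mathcal C_p$.

**Step 3: iterations with $b_t\le U/3$.** Let $n=\lfloor1/p\rfloor$. Then $n\le\bar N$, because $p\ge\max\{\tau,1/T\}$. The event $\{b_t\le U/3\}$ is determined by the past, so Lemma 2(b) gives

$$
\mathbb E\sum_t\mathbf 1\{b_t\le U/3\}\,C_p(e_t)\le2\,\mathbb E\sum_t\mathbf 1\{b_t\le U/3\}\,\delta_t^{(n)}.
$$

These iterations form an initial segment of the run. If it is nonempty and ends at $t_0$, then $\sum_{t<t_0}\delta_t^{(n)}\le8b_{t_0}\le8U/3$. Their contribution is thus at most $16U/3+2\,\mathbb E\max_t\delta_t^{(n)}$.

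To bound the maximum, condition on the past and on the probe samples, and apply Minkowski's inequality in $N_t$. Since $\pi_j$ is decreasing,

$$
\big(\mathbb E_{N_t}(\delta_t^{(n)})^k\big)^{1/k}\le\sum_{j=1}^n\pi_j^{1/k-1}(m_j-m_{j-1})\le\pi_n^{1/k-1}m_n.
$$

Lemma 2(b) applied to $e_t^k$, together with (11), gives $\mathbb Em_n^k\le(10\Gamma)^k$. Hence

$$
\mathbb E\max_t\delta_t^{(n)}\le\Big(\sum_t\mathbb E(\delta_t^{(n)})^k\Big)^{1/k}\le10\,\Gamma\,\big(T\pi_n^{1-k}\big)^{1/k}.
$$

Now $\pi_n^{-1}\le p^{-3/4}\bar N^{1/4}$. For $k=3$, the bound $\bar N\le T$ gives $T\pi_n^{-2}\le(T/p)^{3/2}$. For $k=2$ and $p=\tau$, the bound $\bar N\le1/\tau$ gives $T\pi_n^{-1}\le T/p$. In both cases $\mathbb E\max_t\delta_t^{(n)}\le10U$.

**Step 4: conclusion.** Steps 2 and 3 give

$$
\mathcal C_p\le\frac{\mathcal Q}6+\Big(\frac92+\frac{16}3+20\Big)U\le\frac{\mathcal Q}6+30U.
$$

Substituting into (16) cancels $\mathcal Q$. Since $A\le U$, we obtain $\mathcal E\le3T\omega(p)+98U$. ∎

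### B.3 Proof of Theorem 3

Let $Y=(\lambda_\theta M^2+\lambda_\alpha)/(2p)$, and let $c$ attain the infimum defining $C_p(Y)$. Such a $c$ exists because $Y\ge0$. Taking $u=0$ and $u=1/p$ in the definition of $H$ gives $H\ge(r-Y)_+/p$. Since $(r-c)_+\le(r-Y)_++(Y-c)_+$,

$$
F_{1-p}(\theta,a+c)=a+c+\frac1p\mathbb E_z(r-c)_+\le a+\mathbb E_zH+C_p(Y).
$$

Apply Lemma 1 at each iteration, take expectations and sum:

$$
\frac1T\sum_t\mathbb EF_{1-p}(\theta_t,\alpha_t-\lambda_\alpha+c)-R^*\le\frac{V(x_0)}T+C_p(Y)-\frac{\lambda_\alpha}2.
$$

The right-hand side equals that of (8). Let $\bar\alpha_T=\frac1T\sum_t\alpha_t$. By convexity, the left-hand side is at least $\mathbb EF_{1-p}(\bar\theta_T,\bar\alpha_T-\lambda_\alpha+c)-R^*$, which is at least $\mathbb ER_p(\bar\theta_T)-R^*$. ∎

### B.4 Proof of Theorem 4

Here $\mathbb Eb_T=A+\mathcal Q/16$, so (13) gives

$$
\mathbb E\sum_t\big(R_p(\theta_t)-R^*\big)\le4A+\mathcal C_p. \tag{17}
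$$

Since $a_t\ge\alpha_0-2A$, inequality (12) gives $\mathcal Q/4\le4A+T(R^*-\alpha_0+2A)$. Hence $\ln(\mathbb Eb_T/A)\le\Lambda$.

The numbers $y_t=e_t(z_t)^2/(16W_t(z_t))$ lie in $[0,25/4]$, where $y\le4\ln(1+y)$. By Jensen's inequality,

$$
\mathbb E\sum_t\mathbb E_z\frac{e_t^2}{W_t}\le64\,\mathbb E\ln\frac{b_T}A\le64\Lambda.
$$

Let $\Gamma=DG_2(p)+A$. For any $h>0$ we have $e_t\le\frac{hp\,e_t^2}{2W_t}+\frac{W_t}{2hp}$. Arguing as in Step 2 above, $\mathcal C_p\le32h\Lambda+T\Gamma^2/(2hp)$. The best $h$ gives $\mathcal C_p\le8\Gamma\sqrt{\Lambda T/p}$. The claim follows from (17), the convexity of $R_p$, and $A\le\Gamma\sqrt{\Lambda T/p}$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 2

By translation, take $x_0=0$. Set

$$
p=\min\Big\{1,\frac{4G^2D^2}{\epsilon^2T}\Big\},\qquad d=\Big\lceil\frac{16G^2D^2}{\epsilon^2}\Big\rceil,\qquad\rho=\frac D{\sqrt d}.
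$$

Then $d\ge4pT$. Since $\epsilon\le GD/\sqrt{\tau T}$, we have $p\ge\tau$. Since $\epsilon\le GD$, we have $\epsilon/\sqrt{17}\le G\rho\le\epsilon/4$.

**The problems.** For $\sigma\in\{\pm1\}^d$, let the loss be

$$
f_\sigma(\theta)=G\|\theta-\rho\sigma\|_\infty\ \text{ with probability }p,\qquad g(\theta)=G(\|\theta\|_\infty-\rho)\ \text{ otherwise}.
$$

Both functions are convex and $G$-Lipschitz, and $g\le f_\sigma\le g+2G\rho$. Thus $R_{p'}=f_\sigma$ for all $p'\le p$. In particular $R=f_\sigma$, and $(\rho\sigma,0)$ minimizes $F_\beta$ with value $0$.

For $p'\le p$ we have $\omega(p')=0$. If $p<p'\le1$, then $GD/\sqrt{p'T}\le\epsilon/2$, and so

$$
\bar\omega(p')\ge\epsilon/2\ge2G\rho\ge\omega(p').
$$

Each of these problems therefore has the required properties.

**Information per call.** Draw $\sigma$ uniformly. At each call we tell the algorithm which of the two losses was sampled. The loss $g$ carries no information about $\sigma$.

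If $f_\sigma$ is sampled at $\theta$, order the coordinates by decreasing $|\theta_i|$, breaking ties by index. Disclose the signs $\sigma_i$ in this order, up to and including the first $i$ with $\sigma_i\theta_i\le0$. If there is no such $i$, disclose them all.

At the stopping coordinate, $|\theta_i-\rho\sigma_i|=|\theta_i|+\rho$, which is at least $|\theta_j-\rho\sigma_j|$ for every later $j$. So the disclosed signs determine $f_\sigma(\theta)$ and the first coordinate $j$ in this order that attains the maximum. The oracle returns $G\,\mathrm{sign}(\theta_j-\rho\sigma_j)$ times the $j$th coordinate vector as its subgradient.

Given everything disclosed, the remaining signs are independent and uniform. Each newly disclosed sign ends the scan with probability at least $1/2$. A call therefore discloses at most $2p$ new signs in conditional expectation. Whether a call is made depends only on the past, so the expected total is at most $2pT\le d/2$.

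By Markov's inequality, with probability at least $1/2$ some sign $\sigma_i$ is undisclosed at the end. On this event, the conditional mean of $|\hat\theta_i-\rho\sigma_i|$ is at least $\rho$. Averaging over $\sigma$,

$$
\mathbb ER(\hat\theta)-R^*\ge\frac{G\rho}2\ge\frac{\epsilon}{2\sqrt{17}}\ge\frac\epsilon9,
$$

so the same bound holds for some fixed $\sigma$. ∎

### C.2 Proof of Proposition 1

For a deterministic loss, $R=\ell$ and we may take $\alpha^*=\min\ell$. Let $\Sigma=\sum_{t<T}\lambda_{\alpha,t}$. Both schedules satisfy $\lambda_{\alpha,t}\ge\Sigma/(2T)$ for $t<T$.

If $\Sigma\le1/2$, take $\ell(\theta)=|\theta-\frac12|-1$ on $\mathbb R$. Then $\alpha_t\ge-\frac12=\ell(0)$ throughout. So $\theta_t$ never moves, and the error is $1/2$.

If $\Sigma>1/2$, take $d=\lceil6\tau T\rceil+1$ and $\ell(\theta)=\max_{i\le d}(d^{-1/2}-\theta_i)_+$. Choose each subgradient to be zero or the negative of a coordinate vector. This loss has a minimizer of norm one, with value zero. The iterates have nonnegative coordinates, so $\ell(\theta_t)\le1$.

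Call iteration $t$ *active* if $q_t\ne0$. If $K$ active iterations precede $t$, then (3) gives

$$
\alpha_t\ge\frac{K\Sigma}{2\tau T}-\Sigma.
$$

Iteration $t$ can be active only if $\alpha_t<1$, which forces $K<2\tau T(1+1/\Sigma)<6\tau T$. Hence at most $d-1$ iterations are active, and each changes at most one coordinate of $\theta$. Some coordinate is therefore zero in all the iterates, and every convex combination of them has error at least

$$
d^{-1/2}\ge(6\tau T+2)^{-1/2}\ge\frac1{3\sqrt{1+\tau T}}.\qquad ∎
$$
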